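\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\LOG}{\textsf{LOG}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\F}{\mathcal{F}}

\title{Individual Resource Games and the Inequality\\ Needed for an Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Troquard's individual resource games, agents contribute resources, written as formulas of Linear Logic, to a common pool. When the agents are parsimonious, a pure Nash equilibrium may fail to exist. A central authority can always restore one by giving everything to a single agent. We ask how much of this inequality is necessary.

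Consider $n\geq 2$ parsimonious agents and $m$ resources, and let an agent's share be the number of resources she holds. When the logic admits weakening, we prove that for every inequality measure that respects majorization, the worst case is a game with a single atomic commodity. We obtain three guarantees for redistributions that admit an equilibrium:
\begin{itemize}
\item the largest share can be kept below $m/c_n+2$, for an explicit $c_n\sim(1-1/e)n$, and some games force it above $m/c_n-n$;
\item the smallest share can be kept at $\lfloor m/(2n-1)\rfloor$ or more, and this is optimal;
\item the ratio of the largest to the smallest share can be kept within $(1+o(1))\,n/\ln n$ when $n\to\infty$ and $m\geq n^3$, and this is asymptotically optimal.
\end{itemize}
Each guarantee is met in polynomial time with an oracle for provability. In the affine fragment MULT, for every fixed $n$, the first two give the best approximation factors achievable in polynomial time unless $\mathsf{P}=\mathsf{NP}$. Without weakening, the existence bounds remain true for MULT, whereas in MALL one agent may have to own all but $\binom{n-1}{2}$ of the resources.
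\end{abstract}

\section{Introduction}

An agent who can use the contributions of others has a reason to withdraw her own. An agent who is close to her objective has a reason to contribute more. These two incentives can keep a group from ever settling, and whether they do depends on who owns what.

Individual resource games, introduced by Troquard~\cite{Tr18}, model this situation in Linear Logic~\cite{Girard}. He shows that a game with parsimonious players can lack a pure Nash equilibrium, and he repairs his example by handing all the resources to one player~\cite[Section~5.1]{Tr18}. Redistributions of this extreme kind also characterize the outcomes that can be rationally eliminated~\cite[Section~4.2]{Tr18}. They always produce an equilibrium, since only one player is left with a choice, but few arbitrators could propose them. We study the following question.
\begin{quote}\itshape
An arbitrator must hand out all the resources of a game, and wants the resulting game to have an equilibrium. How close to an equal division can she be sure to stay?
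\end{quote}
The answer depends on two parameters:
\begin{itemize}
\item How is inequality measured: by the richest player, by the poorest, or by the ratio of their shares?
\item Is the reasoning affine, so that a surplus is harmless, or is it linear?
\end{itemize}

\paragraph{Game theory: stable redistributions.}
Call a redistribution \emph{stable} when the game it yields has a pure Nash equilibrium. Stability can already be far from equality with two players and one commodity.

\begin{example}\label{ex:antennas}
Two operators own twelve antennas between them. An active antenna serves both operators, and its owner pays for it. Operator~$1$ needs four active antennas and Operator~$2$ needs eight. Suppose that they own six each. Operator~$1$ activates four, and Operator~$2$ then adds four. Operator~$1$ can now switch hers off. Operator~$2$ cannot reach eight alone, so he switches his off too, and the cycle restarts. We shall see that every stable redistribution gives one operator at least eight antennas.
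\end{example}

\paragraph{Logic: one commodity is the worst case.}
Formulas can describe bundles, alternatives and transformations, and one might expect them to force much more inequality than antennas do. With weakening, they do not. We associate with every affine game a \emph{threshold game}, of the kind in Example~\ref{ex:antennas}. Every stable redistribution of the threshold game is matched by one of the original game that is at least as equal.

It follows that the richest player need not hold more than about $e/(e-1)\approx 1.58$ times the average share. Alternatively, the poorest can be given about half of the average. Both constants are optimal as the number $n$ of players grows. The two guarantees cannot be combined: for large $n$, some games force a ratio of $n/\ln n$ between the richest and the poorest.

\paragraph{Algorithms and complexity: meeting the guarantees.}
The associated threshold game is defined by optimization problems, but we never need to solve them. Our algorithm works with estimates, and each failed attempt at a redistribution improves an estimate. For the first two guarantees, we also show that it is $\mathsf{NP}$-hard to tell a worst-case game from a game in which an equal division is stable.

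\paragraph{Outline.}
Section~\ref{sec:games} gives the definitions. Section~\ref{sec:threshold} reduces affine games to threshold games. Section~\ref{sec:affine} establishes the three guarantees, their optimality, and the hardness result. Section~\ref{sec:linear} treats logics without weakening, and Section~\ref{sec:examples} works through two examples. Section~\ref{sec:conclusions} collects the results as theorems and discusses earlier work. Appendix~\ref{sec:constant} evaluates the constant $c_n$.

\section{Individual resource games and stable redistributions}\label{sec:games}

\subsection{Resources and games}

The logic \LOG{} is one of three fragments of Linear Logic: the multiplicative and additive fragment MALL, the multiplicative fragment MLL, or the fragment MULT given by $A::=\mathbf{1}\mid p\mid A\otimes A$. It is \emph{affine} if it has the weakening rule, and \emph{linear} otherwise.

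Write $\flat(\cdot)$ for the multiset of atoms occurring in a MULT formula, or in a multiset of such formulas. Then $X\vdash\gamma$ is provable iff $\flat(X)\supseteq\flat(\gamma)$ in the affine case, and iff $\flat(X)=\flat(\gamma)$ in the linear case~\cite[Section~2.4]{Tr18}. By cut elimination, the same holds for these sequents in MLL and MALL. We write $p^s$ for the tensor product of $s$ copies of $p$, with $p^0=\mathbf{1}$.

\begin{definition}[\cite{Tr18}]
An \emph{individual resource game} $G$ has a set of players $N=\{1,\dots,n\}$ and, for each player $i$, a goal formula $\gamma_i$ and a finite multiset of formulas $\epsilon_i$, her endowment. A \emph{profile} $P$ selects a contribution $P_i\subseteq\epsilon_i$ for each $i$. Its \emph{outcome} is $\biguplus_i P_i$.
\end{definition}

The \emph{pool} of $G$ is $E=\biguplus_i\epsilon_i$, and $m=|E|$. Throughout, $n\geq2$ and $m\geq1$. We regard the occurrences of formulas in $E$ as distinct objects, and use ordinary set notation. For $X\subseteq E$, the players \emph{satisfied} by $X$ form the set
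\[\sat(X)=\{i\in N\mid X\vdash\gamma_i\}.\]
A resource $A\in X$ is \emph{critical for $i$ in $X$} if $i\in\sat(X)$ and $i\notin\sat(X\setminus\{A\})$. When \LOG{} is affine, $\sat$ is monotone for inclusion. Our guarantees for affine games use no other property of the logic.

Preferences are \emph{parsimonious}. A player prefers being satisfied to being unsatisfied. Between two profiles that agree on whether she is satisfied, she prefers one in which her contribution is a proper sub-multiset of her contribution in the other. A profile is a \emph{Nash equilibrium} if no player can reach a profile she prefers by changing her own contribution. We restate a criterion from~\cite[Section~5.2]{Tr18}.

\begin{lemma}[\cite{Tr18}]\label{lem:ne}
Let \LOG{} be affine. A profile $P$ with outcome $X$ is a Nash equilibrium iff, for every player $i$:
\begin{enumerate}
\item every resource of $P_i$ is critical for $i$ in $X$;
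\item if $i\notin\sat(X)$, then $i\notin\sat(X\cup\epsilon_i)$.
\end{enumerate}
\end{lemma}

Troquard also considers dichotomous preferences, where only satisfaction matters. Affine games then always have an equilibrium~\cite[Section~4.1]{Tr18}, so our question does not arise for them.

\subsection{Shares and inequality}

A \emph{share vector} is a vector of $n$ non-negative integers with sum $m$.

\begin{definition}
A \emph{redistribution} of $G$ is a partition $(\epsilon'_1,\dots,\epsilon'_n)$ of $E$ into possibly empty parts. Its share vector is $(|\epsilon'_1|,\dots,|\epsilon'_n|)$. It is \emph{stable} if the game with the same goals and these endowments has a Nash equilibrium. A share vector is \emph{stable in $G$} if it belongs to some stable redistribution of $G$.
\end{definition}

Every game has a stable redistribution. A player who owns all of $E$ contributes a minimal subset that satisfies her, or nothing if there is none, and this is an equilibrium.

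We compare vectors of the same length and sum by majorization~\cite{MOA}. We write $z\preceq y$ when, for every $s$, the sum of the $s$ largest entries of $z$ is at most the corresponding sum for $y$. This relation ignores the order of the entries, and is preserved when the same entries are appended to both vectors. An \emph{inequality measure} is a function $I$ such that $z\preceq y$ implies $I(z)\leq I(y)$. Examples are $\max y$, $-\min y$, the ratio $\max y/\min y$ (infinite if $\min y=0$), the variance and the Gini index.

\section{Threshold games}\label{sec:threshold}

In this section and the next, \LOG{} is affine.

\subsection{Stable vectors}

A \emph{threshold vector} is a sequence of integers $0\leq t_1\leq\dots\leq t_n$. In the \emph{threshold game} $T(t,m)$, the pool consists of $m$ copies of an atom $p$, and $\gamma_j=p^{t_j}$. The initial endowments play no role. We use the conventions $t_0=0$, and $y_0=0$ for a share vector $y$.

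\begin{lemma}\label{lem:threshold}
A share vector $y$ is stable in $T(t,m)$ iff there is an integer $x\geq0$, called a \emph{level}, such that
\begin{equation}\label{eq:level}
\sum_{j:\,t_j=x}y_j\geq x\qquad\text{and}\qquad y_j<t_j-x\ \text{ whenever }t_j>x .
\end{equation}
In particular, $y$ is stable at level $t_k$ if $k\in\{0,\dots,n\}$ satisfies
\begin{equation}\label{eq:single}
y_k\geq t_k\qquad\text{and}\qquad y_l<t_l-t_k\ \text{ for all }l>k .
\end{equation}
If $0<t_1<\dots<t_n$, then every stable vector satisfies~\eqref{eq:single} for some $k$.
\end{lemma}
\begin{proof}
In an outcome of $x$ copies, a copy is critical exactly for the players with $t_j=x$. By Lemma~\ref{lem:ne}, such an outcome arises in an equilibrium iff these players can supply $x$ copies and $x+y_j<t_j$ for every unsatisfied player $j$. This is~\eqref{eq:level}. Condition~\eqref{eq:single} implies that $t_l>t_k$ exactly when $l>k$, so it implies~\eqref{eq:level} for $x=t_k$. Finally, \eqref{eq:level} forces $x\in\{t_0,\dots,t_n\}$, which gives the last claim.
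\end{proof}

\subsection{Building an equilibrium}

To make a set $X$ the outcome of an equilibrium, we must give harmless endowments to the unsatisfied players, and divide the rest among the satisfied ones. We have one lemma for each task.

\begin{lemma}\label{lem:blocks}
Let $X\subseteq E$ and $k=|\sat(X)|$. Let $D_{k+1},\dots,D_n\subseteq E$ satisfy $|\sat(X\cup D_l)|<l$ for each $l$. There is a bijection $\pi:\{k+1,\dots,n\}\to N\setminus\sat(X)$ such that $\pi(l)\notin\sat(X\cup D_l)$ for each $l$.
\end{lemma}
\begin{proof}
Choose $\pi(n),\pi(n-1),\dots,\pi(k+1)$ in this order. At step $l$, at least $n-l+1$ players lie outside $\sat(X\cup D_l)$, and only $n-l$ players have been chosen. So a new one is available. By monotonicity, all the chosen players lie in $N\setminus\sat(X)$, which has $n-k$ elements.
\end{proof}

The second lemma uses the path-shifting argument from the theory of semi-matchings~\cite{HLLT}.

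\begin{lemma}\label{lem:balance}
Let $X\subseteq R\subseteq E$, let $S=\sat(X)$, and let $1\leq\mu\leq k=|S|$. Suppose that every resource of $X$ is critical in $X$ for at least $\mu$ players. Let $w_1\geq\dots\geq w_k\geq0$ be integers with sum $|R|$, such that $w_1+\dots+w_\mu\geq|X|$.

Then $R$ can be divided among the players of $S$, with shares $z\preceq w$, so that each resource of $X$ goes to a player for whom it is critical in $X$. Given the criticality relation, this takes polynomial time.
\end{lemma}
\begin{proof}
Call $i\in S$ \emph{eligible} for $A\in R$ if $A\notin X$ or $A$ is critical for $i$ in $X$. Start by giving each resource to any eligible player, and let $z_i$ be the share of $i$. Draw an arc $i\to j$ when $i$ holds a resource for which $j$ is eligible. Suppose that a simple path leads from $i$ to $j$ and $z_i\geq z_j+2$. Pass one resource along each of its arcs. This lowers $z_i$ by one, raises $z_j$ by one, and leaves the other shares unchanged. The integer $\sum_i z_i^2\leq m^2$ decreases, so after at most $m^2$ such steps no such path remains.

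Number the players so that $z_1\geq\dots\geq z_k$. Suppose that $z\not\preceq w$, and let $s$ be least with $z_1+\dots+z_s>w_1+\dots+w_s$. Then $z_s\geq w_s+1$. Let $U$ consist of the first $s$ players and all the players reachable from them. Every member of $U$ has a share of at least $z_s-1\geq w_s$. Hence
\begin{equation}\label{eq:U}
\sum_{i\in U}z_i>w_1+\dots+w_{|U|}.
\end{equation}
As $z$ and $w$ have the same sum, $U\neq S$. No arc leaves $U$, so the members of $U$ hold only resources of $X$. By~\eqref{eq:U} they hold at least one. All the players eligible for that resource are in $U$, so $|U|\geq\mu$. Thus $\sum_{i\in U}z_i\leq|X|\leq w_1+\dots+w_{|U|}$, contradicting~\eqref{eq:U}.
\end{proof}

\subsection{Algorithms}

Let $\F$ be a family of subsets of $E$ that contains $\emptyset$. Define a threshold vector $t(\F)$ by
\[t_k(\F)=\min\{\,|Y| \mid Y\in\F,\ |\sat(Y)|\geq k\,\},\]
with the value $m+1$ if there is no such $Y$. So $t_k(\F)$ is the least known cost of satisfying \emph{some} $k$ players. It is not attached to a particular player of $G$. Directly from the definition,
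\begin{equation}\label{eq:count}
|\sat(Y)|\leq|\{j\in N\mid t_j(\F)\leq|Y|\}|\qquad\text{for all }Y\in\F .
\end{equation}
We write $t(G)$ for $t(\F)$ when $\F$ contains all the subsets of $E$.

A \emph{rule} $\Phi$ maps each threshold vector $t$ with entries at most $m+1$ to a pair $(y,x)$, where $y$ is a share vector and~\eqref{eq:level} holds. Algorithm~\ref{alg} applies a rule to an arbitrary affine game.

\begin{algorithm}
\caption{Stable redistribution of $G$, from a rule $\Phi$ and a family $\F\ni\emptyset$}\label{alg}
\begin{algorithmic}[1]
\Repeat
\State $t\gets t(\F)$;\quad $(y,x)\gets\Phi(t)$;\quad $k\gets|\{j\in N\mid t_j\leq x\}|$
\State choose $X\in\F$ with $|X|=x$ and $|\sat(X)|\geq k$\label{l:X}
\State choose pairwise disjoint $D_{k+1},\dots,D_n\subseteq E\setminus X$ with $|D_l|=y_l$\label{l:D}
\State add to $\F$ the sets $X\cup D_l$ for $l>k$, and the sets $X\setminus\{A\}$ for $A\in X$
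\Until{$t(\F)=t$}
\State give each $D_l$ to the player $\pi(l)$ of Lemma~\ref{lem:blocks}
\State if $k\geq1$, divide $R=E\setminus\bigcup_l D_l$ among $\sat(X)$ by Lemma~\ref{lem:balance}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg} stops after at most $n(m+1)+1$ rounds. Let $y$ and $k$ have their final values. The output is a stable redistribution with share vector $z\preceq y$, and one of its equilibria satisfies exactly $k$ players. With oracles for $\Phi$ and for provability, the running time is polynomial in the size of $G$ and of the initial family.
\end{proposition}
\begin{proof}
We first check that the choices are possible. If $x=0$, then $k=|\sat(\emptyset)|$, and $X=\emptyset$ serves in line~\ref{l:X}. If $x>0$, then~\eqref{eq:level} gives $x=t_k\leq m$, and $X$ exists by the definition of $t_k(\F)$. In both cases $y_1+\dots+y_k\geq x$. Hence $\sum_{l>k}y_l\leq|E\setminus X|$, as line~\ref{l:D} requires.

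The entries of $t(\F)$ lie in $\{0,\dots,m+1\}$ and never increase. Every round except the last lowers one of them, and each round adds at most $n+m$ sets to $\F$. This gives the bounds on the rounds and on the time.

In the last round, \eqref{eq:count} holds with the vector $t$ for all the sets just added. Put $\mu=|\{j\in N\mid t_j=x\}|$. We obtain three facts.
\begin{itemize}
\item As $|X|=x$, we have $|\sat(X)|=k$.
\item For $l>k$ we have $|X\cup D_l|=x+y_l<t_l$, so $|\sat(X\cup D_l)|<l$.
\item For $A\in X$ we have $|\sat(X\setminus\{A\})|\leq k-\mu$, so $A$ is critical in $X$ for at least $\mu$ players.
\end{itemize}
Thus Lemma~\ref{lem:blocks} applies. If $k=0$, then $X=\emptyset$ and the sets $D_l$ exhaust $E$. If $k\geq1$, then $1\leq\mu\leq k$. Let $w$ be $(y_1,\dots,y_k)$ in decreasing order. Its sum is $|R|$, and $w_1+\dots+w_\mu\geq x$ by~\eqref{eq:level}. So Lemma~\ref{lem:balance} applies. Appending the shares $y_{k+1},\dots,y_n$ gives $z\preceq y$.

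Let every player contribute her part of $X$. Lemma~\ref{lem:balance} ensures the first condition of Lemma~\ref{lem:ne}, and Lemma~\ref{lem:blocks} ensures the second. This profile is therefore an equilibrium with outcome $X$.
\end{proof}

\begin{proposition}\label{prop:comparison}
For every vector $y$ that is stable in $T(t(G),m)$, some vector $z\preceq y$ is stable in $G$.
\end{proposition}
\begin{proof}
Run Algorithm~\ref{alg} on the family of all subsets of $E$, with a rule that returns $y$ and one of its levels on $t(G)$. It stops after one round.
\end{proof}

Our explicit rules all have the same form.

\begin{definition}
A \emph{ladder} consists of real numbers $0\leq\theta_0\leq\dots\leq\theta_n$ and share vectors $y^0,\dots,y^n$ such that
\[y^k_k\geq\min(m,\lfloor\theta_k\rfloor)\ \text{ for }k\geq1,\qquad y^k_l\leq\theta_l-\theta_k\ \text{ for }0\leq k<l\leq n .\]
\end{definition}

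\begin{lemma}\label{lem:ladder}
Given a ladder and a threshold vector $t$, let $k\geq0$ be the largest index with $t_k\leq\min(m,\theta_k)$. Then $y^k$ satisfies~\eqref{eq:single}. Hence $t\mapsto(y^k,t_k)$ is a rule.
\end{lemma}
\begin{proof}
Write $y=y^k$. As $t_k$ is an integer, $y_k\geq t_k$. Let $l>k$. If $t_l>\theta_l$, then $y_l\leq\theta_l-\theta_k<t_l-t_k$. Otherwise $t_l>m$, and $y_l\leq m-y_k<t_l-t_k$.
\end{proof}

When Algorithm~\ref{alg} uses this rule, its variable $k$ is the index $k$ of the lemma, because $t_l>t_k$ for $l>k$.

\section{Inequality with affine reasoning}\label{sec:affine}

We say that a redistribution can be found \emph{efficiently} if it can be computed in deterministic polynomial time with an oracle for provability in \LOG. For MULT, no oracle is needed.

\subsection{The richest player}

Put $\tau_0=0$ and, for $1\leq k\leq n$,
\[\tau_k=\min\Bigl(1,\ \frac1n+\frac1{n-1}+\dots+\frac1{n-k+1}\Bigr),\qquad c_n=\tau_1+\dots+\tau_n .\]
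For instance, $c_2=3/2$, $c_3=13/6$ and $c_4=17/6$. From $\tau_k\geq k/n$ we get $\tau_n=1$ and $c_n\geq(n+1)/2$. Appendix~\ref{sec:constant} shows that $n/c_n\leq e/(e-1)$, with equality in the limit.

The numbers $\tau_k$ are chosen to equalize the quantities $C_k=k+\sum_{l>k}(\tau_l-\tau_k)$ as long as $\tau_k<1$. Indeed, $C_0=c_n$ and $C_{k+1}-C_k=1-(n-k)(\tau_{k+1}-\tau_k)$. This difference is non-negative, and it vanishes when $\tau_{k+1}<1$. Therefore
\begin{equation}\label{eq:C}
C_k\geq c_n\ \text{ for all }k,\qquad C_k=c_n\ \text{ if }\tau_k<1 .
\end{equation}

\subsubsection{Algorithms}

An equilibrium may satisfy few players, or none. The next proposition lets the arbitrator ask for more, by naming a set $X_0$ as a benchmark. The basic guarantee is the case $X_0=\emptyset$.

\begin{proposition}\label{prop:max}
Given $X_0\subseteq E$, one can efficiently find a stable redistribution in which every share is at most $|X_0|+(m+n)/c_n$, and which has an equilibrium satisfying at least $|\sat(X_0)|$ players.
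\end{proposition}
\begin{proof}
Let $q=(m+n)/c_n$ and $\theta_k=|X_0|+q\tau_k$. To define $y^k$, give capacity $\lfloor|X_0|+q\rfloor$ to the positions $1,\dots,k$, and capacity $\lfloor\theta_l-\theta_k\rfloor$ to each position $l>k$. By~\eqref{eq:C}, the total capacity is at least $qC_k-n\geq m$. Place $m$ units within these capacities, filling position $k$ first if $k\geq1$. This yields a ladder whose vectors have no entry above $|X_0|+q$.

Run Algorithm~\ref{alg} with its rule, starting from $\F=\{\emptyset,X_0\}$. Let $s=|\sat(X_0)|$. In every round $t_s\leq|X_0|\leq\min(m,\theta_s)$, so $k\geq s$. Proposition~\ref{prop:alg} gives both claims.
\end{proof}

Counting formulas treats all resources as equally valuable. The basic guarantee does not depend on this.

\begin{proposition}\label{prop:values}
Give each resource $A$ a value $v(A)\in[0,1]$, and extend $v$ additively. There is a stable redistribution in which every endowment has value at most $(v(E)+n)/c_n$.
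\end{proposition}
\begin{proof}
Let $q=(v(E)+n)/c_n$. Consider the sets $X\subseteq E$ with $v(X)\leq q\tau_{|\sat(X)|}$; the empty set is one of them. Among those that maximize $k=|\sat(X)|$, choose one that is minimal for inclusion. Every resource of $X$ is then critical for some player.

For $l=k+1,\dots,n$ in turn, let $D_l$ be an inclusion-maximal set of value at most $q(\tau_l-\tau_k)$, taken from the resources outside $X$ and the earlier sets. Then $v(X\cup D_l)\leq q\tau_l$, so $|\sat(X\cup D_l)|<l$ by the maximality of $k$. Assign these sets by Lemma~\ref{lem:blocks}. Give each resource of $X$ to a player for whom it is critical. So far no endowment has value above $q$.

Give the remaining resources one at a time to players of $\sat(X)$, without exceeding the value $q$. Suppose that some resource cannot be placed. Then each of these $k$ players holds more than $q-1$. By maximality, each $D_l$ has value more than $q(\tau_l-\tau_k)-1$. The total exceeds $qC_k-n\geq v(E)$, which is impossible. So everything is placed, and contributing $X$ is an equilibrium by Lemma~\ref{lem:ne}.
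\end{proof}

\subsubsection{Optimality}

\begin{proposition}\label{prop:maxlow}
For all $n$ and $m$, there is a threshold game in which every stable vector has an entry greater than $m/c_n-n$.
\end{proposition}
\begin{proof}
Let $Q=m/c_n-n$. We may assume that $Q>0$. Put $t_k=\lfloor Q\tau_k\rfloor+k$. These thresholds are positive and strictly increasing. Suppose that $y$ satisfies~\eqref{eq:single} for some $k$, and that $\max y\leq Q$.

We have $\tau_k<1$. This is clear for $k=0$, and for $k\geq1$ it follows from $Q\tau_k<t_k\leq y_k\leq Q$. In particular $k<n$. For $l>k$,
\[y_l\leq t_l-t_k-1<Q(\tau_l-\tau_k)+(l-k).\]
Summing, and using~\eqref{eq:C} and $c_n\geq(n+1)/2$, we reach the contradiction
\[m<QC_k+\frac{n(n+1)}{2}\leq(Q+n)\,c_n=m .\qedhere\]
\end{proof}

\subsection{The poorest player}

\begin{proposition}\label{prop:min}
Let $r=\lfloor m/(2n-1)\rfloor$. One can efficiently find a stable redistribution in which every share is at least $r$. For all $n$ and $m$, there is a threshold game in which every stable vector has an entry of at most $r$.
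\end{proposition}
\begin{proof}
Let $B=m-(n-1)r$, so that $B\geq nr$. Put $\theta_k=kr$ for $k<n$, and $\theta_n=B$. For $k\geq1$, let $y^k$ have the entry $B$ at position $k$ and $r$ elsewhere. Let $y^0=y^n$. We have $\theta_k\leq B$ for all $k$, consecutive numbers $\theta_k$ differ by at least $r$, and $\theta_n-\theta_0=B$. So this is a ladder. Algorithm~\ref{alg}, started from $\F=\{\emptyset\}$, returns shares $z\preceq y^k$ for some $k$. Hence $\min z\geq r$.

For the second claim, take $t_k=k(r+1)$, and let $y$ satisfy~\eqref{eq:single}. If $k<n$, then $y_{k+1}\leq r$. If $k=n$, then $y_n\geq n(r+1)$. The other entries cannot then all exceed $r$, because $(2n-1)(r+1)>m$.
\end{proof}

\subsection{The ratio of the richest to the poorest}

The last ladder allows one player to hold about half of the pool. This cannot be avoided. For an integer $s\geq1$ and the thresholds $t_k=ks$, a stable vector with $\min y\geq s$ must satisfy~\eqref{eq:single} with $k=n$, so $y_n\geq ns$. An arbitrator who cares about the ratio of the shares does better by adapting the smallest share to the game, but only by a logarithmic factor.

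\begin{proposition}\label{prop:ratio}
The following hold for all sufficiently large $n$.
\begin{enumerate}
\item If $m\geq n^3$, one can efficiently find a stable redistribution whose shares satisfy
$\max z/\min z\leq\lceil n/(\ln n-2\ln\ln n)\rceil$.
\item For every $m$, there is a threshold game in which every stable vector satisfies $\max y/\min y\geq n/\ln n$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Let $\rho=\lceil n/(\ln n-2\ln\ln n)\rceil$. For large $n$ we have $e^{n/\rho}\leq n/\ln^2n$ and $\rho\geq n/\ln n$, and so
\[5e^{n/\rho}\leq\rho\leq n/2 .\]
Define integers by
\[r_0=\Bigl\lceil\frac{2m}{n\rho}\Bigr\rceil,\qquad r_{k+1}=r_k+\Bigl\lceil\frac{r_k}{\rho}\Bigr\rceil,\qquad\theta_k=\sum_{j<k}r_j .\]
Summing the inequalities $r_j\leq\rho(r_{j+1}-r_j)$ gives $\theta_k\leq\rho r_k$. Also, $\theta_l-\theta_k\geq(l-k)r_k$ for $l>k$.

We look for $y^k$ with all its entries in $[r_k,\rho r_k]$. We fix $y^k_k=\rho r_k$ if $k\geq1$, and $y^k_l=r_k$ at the positions $l$ with $k<l<k+\rho$. The other entries are free. Any such vector meets the inequalities required of a ladder, so it remains to reach the sum $m$.

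The largest possible sum is at least $(n-\rho)\rho r_0\geq m$. The smallest is at most $(n+\rho)r_n$. From $r_{k+1}+\rho\leq(1+1/\rho)(r_k+\rho)$ we get $r_n\leq e^{n/\rho}(r_0+\rho)$. Since $1+\rho\leq n\leq m/(n\rho)$, we have $r_0+\rho\leq3m/(n\rho)$. Thus
\[(n+\rho)r_n\leq\frac{3n}{2}\cdot\frac{\rho}{5}\cdot\frac{3m}{n\rho}<m .\]
Raising the free entries one unit at a time therefore reaches the sum $m$. Run Algorithm~\ref{alg} with this ladder and $\F=\{\emptyset\}$.

(2) Let $\rho=\lceil n/\ln n\rceil$ and $u=m/n$. We have
\[(n-\rho)\ln(1+1/\rho)\geq\frac{n-\rho}{\rho+1}=\ln n-1-o(1),\qquad \ln\rho=\ln n-\ln\ln n+o(1).\]
So $(1+1/\rho)^{n-\rho}\geq\rho$ for large $n$. Define $t_{k+1}=t_k+\lceil\max(t_k,u)/\rho\rceil$, starting from $t_0=0$. This sequence is strictly increasing, $t_\rho\geq u$, and $t_n\geq(1+1/\rho)^{n-\rho}t_\rho\geq\rho u$.

Let $y$ satisfy~\eqref{eq:single}. Then $\max y\geq\max(t_k,u)$. If $k<n$, then
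\[\min y\leq y_{k+1}\leq t_{k+1}-t_k-1<\max(t_k,u)/\rho\leq(\max y)/\rho .\]
If $k=n$, then $\max y\geq\rho u\geq\rho\min y$.
\end{proof}

\subsection{Hardness}

A particular game may allow far more equality than the worst case does. We show that an efficient arbitrator cannot count on discovering it. Call a redistribution an \emph{equal division} if its shares differ by at most one.

We use a theorem of Dinur, Guruswami, Khot and Regev~\cite{DGKR}. For every $d\geq3$ and $\delta>0$, it is $\mathsf{NP}$-hard to distinguish the $d$-uniform hypergraphs on $m$ vertices that have a vertex cover of size at most $(\frac1{d-1}+\delta)m$ from those in which every vertex cover has size at least $(1-\delta)m$.\footnote{See ``Location of the gap'' in the introduction of~\cite{DGKR}. As noted there, the vertex weights of the construction are removed by duplicating vertices.}

\begin{proposition}\label{prop:hard}
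Fix $n\geq2$, and let \LOG{} be Affine MULT. It is $\mathsf{NP}$-hard to distinguish the games satisfying~(a) from those satisfying~(b), and also from those satisfying~(c).
\begin{enumerate}
\item[(a)] Some equal division has an equilibrium that satisfies all the players.
\item[(b)] Every stable redistribution has a share greater than $m/c_n-n$.
\item[(c)] Every stable redistribution has a share of at most $\lfloor m/(2n-1)\rfloor$.
\end{enumerate}
\end{proposition}
\begin{proof}
Taking $d$ large and $\delta$ small, it is $\mathsf{NP}$-hard to distinguish a minimum cover of size at most $m/(2n)$ from one of size at least $3m/4$. Let $(V,\mathcal H)$ be an instance. We may assume that it has an edge and that $m=|V|\geq12n^2$. Let $t$ be the threshold vector from the proof of Proposition~\ref{prop:maxlow} for~(b), and from the proof of Proposition~\ref{prop:min} for~(c). In both cases $t_n\leq2m/3+n\leq3m/4$.

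Take an atom $p_f$ for each edge $f$. The pool has one resource $A_v$ for each vertex $v$, and the resources and goals are
\[A_v=\bigotimes_{f\ni v}p_f^{\,m}\ \otimes\ \bigotimes_{f\not\ni v}p_f,\qquad\gamma_i=\bigotimes_{f\in\mathcal H}p_f^{\,t_i}.\]
The initial endowments are arbitrary. This game has polynomial size. Identify its pool with $V$. A set $X$ supplies at least $t_i$ copies of $p_f$ iff $X$ meets $f$ or $|X|\geq t_i$. So $X$ satisfies player $i$ iff $X$ is a vertex cover or $|X|\geq t_i$.

Suppose that every cover has size at least $3m/4\geq t_n$. Then $\sat$ is the same function as in $T(t,m)$. By Lemma~\ref{lem:ne} the two games have the same stable vectors, which gives~(b) or~(c).

Suppose that some cover has size at most $m/(2n)$. Take a minimal subset $X$ of it with $\sat(X)=N$, and give each resource of $X$ to a player for whom it is critical. Nobody receives more than $m/(2n)\leq\lfloor m/n\rfloor$ resources, so this extends to an equal division. By Lemma~\ref{lem:ne}, contributing $X$ is an equilibrium. This gives~(a).
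\end{proof}

\section{Inequality with linear reasoning}\label{sec:linear}

Without weakening, $\sat$ need not be monotone, and the choice of the fragment starts to matter.

\subsection{MULT}

\begin{proposition}\label{prop:mult}
Let \LOG{} be Linear MULT. For every ladder, every game has a stable redistribution whose share vector is a permutation of some $y^k$. Moreover, threshold games have the same stable vectors as in the affine case.
\end{proposition}
\begin{proof}
Let $\sat^*(X)=\bigcup_{Y\subseteq X}\sat(Y)$. This function is monotone, so Lemma~\ref{lem:blocks} holds for it. Define $t$ like $t(G)$, with $\sat^*$ in place of $\sat$, and take $k$ and $y=y^k$ from Lemma~\ref{lem:ladder}. Choose $X$ with $|X|=t_k$ and $|\sat^*(X)|\geq k$. Choose disjoint sets $D_l\subseteq E\setminus X$ of sizes $y_l$ for $l>k$, which is possible as $y_k\geq|X|$. By~\eqref{eq:single} and~\eqref{eq:count}, we have $|\sat^*(X)|=k$ and $|\sat^*(X\cup D_l)|<l$. Assign the sets $D_l$ by Lemma~\ref{lem:blocks}. If $k=0$, everything has been assigned, and the empty profile is an equilibrium.

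Otherwise, choose $i\in\sat^*(X)$ with $|\flat(\gamma_i)|$ as large as possible, and a minimal $O\subseteq X$ with $O\vdash\gamma_i$. From the unassigned resources, give $i$ a set of size $y_k$ that contains $O$. Give the other players of $\sat^*(X)$ sets of sizes $y_1,\dots,y_{k-1}$. Let $i$ contribute $O$, and let the others contribute nothing.

Player $i$ cannot improve, by the minimality of $O$. A player $j\neq i$ can improve only if she is unsatisfied and $O\cup C\vdash\gamma_j$ for some part $C$ of her endowment. For $j\notin\sat^*(X)$, Lemma~\ref{lem:blocks} excludes this. For $j\in\sat^*(X)$, it would give $\flat(\gamma_j)=\flat(\gamma_i)\uplus\flat(C)$. The choice of $i$ then forces $\flat(C)=\emptyset$, so $O$ already satisfies $j$. The profile is thus an equilibrium.

In a linear threshold game, an outcome of $x$ copies satisfies exactly the players with $t_j=x$, and none of them can improve. In an equilibrium the others contribute nothing. Among them, those with $t_j<x$ cannot become satisfied, and those with $t_j>x$ can do so iff $y_j\geq t_j-x$. This is again condition~\eqref{eq:level}.
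\end{proof}

\subsection{MALL}

\begin{proposition}\label{prop:mall}
Let \LOG{} be Linear MALL, and $m\geq n$. There is a game in which every stable redistribution gives one player at least $m-\binom{n-1}{2}$ resources, and gives another player none.
\end{proposition}
\begin{proof}
The pool consists of $m$ copies of $p$, and
\[\gamma_i=\bigoplus\{\,p^s\mid 0\leq s\leq m,\ s\equiv i\!\!\pmod n\,\}.\]
Read from the root, a cut-free proof of $\gamma_i$ from $x$ copies of $p$ must first select one disjunct $p^s$, and it can be completed iff $s=x$. So an outcome of size $x$ satisfies exactly the player $i\equiv x\pmod n$.

Consider an equilibrium with an outcome of size $x$. The $n-1$ unsatisfied players contribute nothing. For $1\leq d\leq n-1$, the player congruent to $x+d$ holds fewer than $d$ resources, since otherwise she would contribute $d$ of them and be satisfied. So one of these players holds nothing, and together they hold at most $\sum_{d=1}^{n-1}(d-1)=\binom{n-1}{2}$ resources.
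\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The twelve antennas}

Example~\ref{ex:antennas} is the game $T((4,8),12)$. Level~$0$ requires $y_1\leq3$ and $y_2\leq7$, which leaves two antennas without an owner. Level~$4$ requires $y_2\leq3$, and level~$8$ requires $y_2\geq8$. The most equal stable vector is therefore $(4,8)$. Its largest share is two thirds of the pool, which is the proportion $1/c_2$. By Proposition~\ref{prop:max}, no affine game with two players forces more than this proportion, up to an additive $4/3$.

\subsection{The divorce of the bakers}

In the game of~\cite[Section~6.2]{Tr18}, the pool is $\{\mathsf{shop},\mathsf{flour},\mathsf{flour},\mathsf{flour}\multimap\mathsf{bread}\}$. Ann wants $\mathsf{bread}$ and Bernard wants $\mathsf{shop}$. One resource can satisfy one player, and three are needed for both. So $t(G)=(1,3)$.

In $T((1,3),4)$, every stable vector has an entry of at least $3$. Take $y=(1,3)$ at level~$3$. Algorithm~\ref{alg}, run on all subsets, selects $X=\{\mathsf{shop},\mathsf{flour},\mathsf{flour}\multimap\mathsf{bread}\}$. The shop is critical for Bernard only, and the other two resources for Ann only. The balancing step sends the spare flour to Bernard. We recover the redistribution proposed in~\cite{Tr18}, with shares $(2,2)$. The comparison in Proposition~\ref{prop:comparison} can thus be strict.

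\section{Conclusions}\label{sec:conclusions}

We asked how unequal the endowments must be made for a game with parsimonious players to have an equilibrium.

\paragraph{Summary of the results.}
All the statements concern parsimonious preferences, $n\geq2$ players and $m\geq1$ resources.

\begin{theorem}
Let \LOG{} be affine, and let $I$ be an inequality measure. Among the games with $n$ players and $m$ resources, the quantity $\min\{I(y)\mid y\text{ is stable in }G\}$ is maximized by a threshold game. If $n$ is fixed and $I$ is computable in polynomial time, one can efficiently find, in every game, a stable redistribution whose inequality is at most this maximum.
\end{theorem}
\begin{proof}
The first claim follows from Proposition~\ref{prop:comparison}. For the second, use Proposition~\ref{prop:alg} with the rule that minimizes $I$ by exhaustive search over the at most $(m+1)^{n+1}$ pairs $(y,x)$.
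\end{proof}

\begin{theorem}\label{thm:main}
Let \LOG{} be affine, or Linear MULT. For each row of Table~\ref{tab}, every game has a stable redistribution that meets the guarantee, and there is a game in which every stable redistribution obeys the bound in the last column. In the affine case, each guarantee can be met efficiently. In Linear MALL with $m\geq n$, some games force a largest share of at least $m-\binom{n-1}{2}$ and a smallest share of $0$.
\end{theorem}
\begin{proof}
Combine Propositions~\ref{prop:max} (with $X_0=\emptyset$), \ref{prop:maxlow}, \ref{prop:min} and~\ref{prop:ratio}. Their proofs use only ladders and threshold games, so Proposition~\ref{prop:mult} transfers the bounds to Linear MULT. The last claim is Proposition~\ref{prop:mall}.
\end{proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}\toprule
& \textsf{guarantee} & \textsf{forced in some game}\\\midrule
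largest share & $\leq\frac{m+n}{c_n}\leq\frac{e}{e-1}\bigl(\frac mn+1\bigr)$ & $>\frac{m}{c_n}-n$\\
smallest share & $\geq\lfloor\frac{m}{2n-1}\rfloor$ & $\leq\lfloor\frac{m}{2n-1}\rfloor$\\
ratio ($n$ large, $m\geq n^3$) & $\leq\lceil\frac{n}{\ln n-2\ln\ln n}\rceil$ & $\geq\frac{n}{\ln n}$\\\bottomrule
\end{tabular}
\caption{\label{tab}Inequality of stable redistributions when \LOG{} is affine or Linear MULT. The three guarantees are met by different redistributions in general.}
\end{table}

\begin{theorem}
Let \LOG{} be Affine MULT, and fix $n$. Over the stable redistributions of a game, the optimal largest share can be approximated in polynomial time within the factor $n/c_n$, and the optimal smallest share within the factor $n/(2n-1)$, up to additive errors of $2$ and $1$ respectively. Unless $\mathsf{P}=\mathsf{NP}$, neither factor can be replaced by a better constant, whatever constant additive error is allowed.
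\end{theorem}
\begin{proof}
The largest share is always at least $m/n$, and the smallest at most $m/n$. So the first claim follows from Theorem~\ref{thm:main}. In case~(a) of Proposition~\ref{prop:hard}, the two optima are $\lceil m/n\rceil$ and $\lfloor m/n\rfloor$. For large $m$, a better factor would therefore separate~(a) from~(b), or from~(c).
\end{proof}

\paragraph{Comparison with the related literature.}
Rational elimination and construction were studied by Harrenstein, Turrini and Wooldridge~\cite{HTW} for electric Boolean games, by Oualhadj and Troquard~\cite{OT} for their iterated version, and by Troquard~\cite{Tr18} for the present model. These problems start from a given profile and place no limit on the inequality of the redistribution. We leave the outcome free and bound the inequality. To our knowledge, the only redistributions previously known to stabilize every individual resource game were those with a single owner.

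The closest later work is Troquard's study of resource contribution games~\cite{Tr24}. With contention-tolerant preferences, these are the parsimonious games over Affine MULT, and he proves that the existence of an equilibrium for given endowments is $\mathsf{NP}$-complete. He also obtains an existence theorem, for atomic endowments and public contention-averse preferences. Our guarantees keep the original preferences and allow arbitrary resources. Kempe, Yu and Vorobeychik~\cite{KYV} induce equilibria in networked public goods games with a different instrument, the modification of the network.

Threshold games resemble the discrete public goods games of Palfrey and Rosenthal~\cite{PR}, with a separate threshold for each player. Bergstrom, Blume and Varian~\cite{BBV}, and Bardhan, Ghatak and Karaivanov~\cite{BGK}, study how the distribution of wealth affects the provision of public goods and its efficiency. In our setting, inequality is needed for an equilibrium to exist at all.

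The sequence $c_n$ is not new. It is the optimal guarantee for the fractional version of the online bipartite matching problem of Karp, Vazirani and Vazirani~\cite{KVV}, where the same truncated harmonic sums occur; see Feige~\cite{Feige}. It can also be expressed through the secretary problem (Appendix~\ref{sec:constant}).

\paragraph{Perspectives.}
We have not determined the inequality needed in Linear MLL, which lies between the two fragments of Section~\ref{sec:linear}. For Linear MULT, we proved existence but gave no polynomial-time algorithm.

One could also measure a redistribution by the number of resources that change hands. Our reduction does not apply to this measure, because Lemma~\ref{lem:blocks} reassigns resources without regard to their previous owners.

\appendix
\section{The constant $c_n$}\label{sec:constant}

Let $H_a=1+\frac12+\dots+\frac1a$, with $H_0=0$, and let $h_k=H_n-H_{n-k}$. Then $\tau_k=\min(1,h_k)$. Since $h_k$ increases with $k$,
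\[c_n=\min_{0\leq b\leq n}\bigl(h_1+\dots+h_b+n-b\bigr).\]
Moreover, $h_1+\dots+h_b=\sum_{j=0}^{b-1}\frac{b-j}{n-j}=b-(n-b)h_b$. Putting $a=n-b$, we obtain
\[c_n=n-\max_{0\leq a\leq n}a\,(H_n-H_a).\]
For $a\geq1$ we have $a(H_n-H_a)\leq a\ln(n/a)\leq n/e$. Hence $c_n\geq(1-1/e)n$. The choice $a=\lceil n/e\rceil$ shows that $c_n/n\to1-1/e$.

In the secretary problem with $n+1$ candidates~\cite{Ferguson}, the strategy that skips the first $a$ candidates and then takes the first one better than all before succeeds with probability $(1+a(H_n-H_a))/(n+1)$. One of these strategies is optimal. So $c_n/(n+1)$ is the least possible probability of failure in that problem.

\end{document}
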